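\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{Tight quantum attacks on multi-source extractors \\ for low-entropy and Santha--Vazirani sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arnon-Friedman, Portmann and Scholz proved that a multi-source extractor with $m$ output bits and error $\eps$ has error $O(\sqrt{2^m\eps})$ against quantum side information in the Markov model, and asked whether this loss is necessary. We show that it is optimal up to a universal constant, for every $m$ and every $\eps\le 1/4$, in two settings to which their proof applies. In both, entropy is measured in the worst case over all measurement outcomes, and the extractor is strong in two of its sources.

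In the first setting there are many further sources, each with less than one bit of min-entropy, and the classical and quantum adversaries obey the same entropy bound. In the second there is one further source, of Santha--Vazirani type, and the attack survives any surplus of entropy: the extractor may tolerate an arbitrarily strong bias, while the attacked source has an arbitrarily weak one. This second attack is built from magic squares. Tightness for general min-entropy sources with an entropy surplus remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-source extractor turns several independent, imperfect sources of randomness into a string which is close to uniform. In cryptographic applications the string must also look uniform to an adversary who holds quantum side information about the sources. Most extractors were designed without such an adversary in mind, so one would like a general theorem that carries their guarantees over to the quantum setting.

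Arnon-Friedman, Portmann and Scholz~\cite{AFPS} gave such a theorem for the \emph{Markov model}, in which the sources are independent conditioned on the side information. They showed that an $l$-source extractor with output length $m$ and error $\eps$ has error at most $\sqrt{(l+1)\eps2^{m-2}}$ in this model, provided that every source has a surplus of $\log(1/\eps)$ bits of conditional min-entropy. Their proof measures the side information and then appeals to classical security. It therefore also applies to other promises on the sources, as long as they are preserved by measurements. The Santha--Vazirani (SV) condition~\cite{SV}, which is standard in randomness amplification, is one of them.

The price is the factor $\sqrt{2^m}$. It makes the bound empty once $m$ exceeds $\log(1/\eps)$ by a constant, however much entropy the sources contain. The fourth open question of~\cite{AFPS} asks whether this is inevitable. In this work we construct extractors that meet the bound, in $m$ and $\eps$ simultaneously, for two kinds of sources.

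\subsection{Results and contributions}

We use worst-case entropy conditions throughout. We call $X$ a \emph{$k$-source} given $C$ if it has min-entropy at least $k$ conditioned on any outcome of any measurement of $C$. We call it a \emph{$\kappa$-SV source} given $C$ if, conditioned on any such outcome and on the preceding bits, every bit has min-entropy at least $\kappa$. The formal definitions are in Section~\ref{sec:definitions}. With these conventions classical side information costs nothing, and the argument of~\cite{AFPS} needs neither the surplus nor the factor $l+1$.

\begin{thm}[\cite{AFPS}, worst-case form]\label{thm:upper}
Suppose that each source is promised to be a $k_i$-source or a $\kappa_i$-SV source. Any [strong] extractor with $m$ output bits and classical error $\eps$ has quantum error at most $\frac12\sqrt{2^m\eps}$ in the Markov model, under the same promise.
\end{thm}

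Our first contribution is that Theorem~\ref{thm:upper} is optimal up to a constant factor, already for min-entropy sources and product side information.

\begin{thm}\label{thm:many}
Let $m\ge1$ and $0<\eps\le1/4$.
\begin{enumerate}
\item[(a)] There are $0<k<1$ and $t=O(2^m\eps^{-2}\log\frac1\eps)$, and an $m$-bit extractor for $t$ $k$-sources and two sources of min-entropy rate $3/4$, strong in the last two, with classical error at most $\eps$ and quantum error at least
\[
\tfrac16\min\bigl\{1,\sqrt{2^m\eps}\bigr\}\;.
\]
Moreover, under this promise every $m$-bit extractor which is strong in the last two sources has quantum error at least $1-2/(2^m\eps)$.
\item[(b)] There are $0<k<1$ and $t$, and a weak $m$-bit extractor for $t$ $k$-sources, with classical error at most $\eps$ and quantum error at least $\frac1{10}\min\{1,\sqrt{2^m\eps/\log(1/\eps)}\}$.
\end{enumerate}
\end{thm}

Thus there are promises under which a key of any prescribed length can be extracted classically, while no extractor of the same kind yields more than $\log(1/\eps)+O(1)$ bits against a quantum adversary.

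This example depends on the sources having only a fraction of a bit of entropy, and it disappears if the surplus of~\cite{AFPS} is granted. One might therefore hope that enough additional entropy always removes the factor $\sqrt{2^m}$. Our main contribution is that for SV sources no amount of it does.

\begin{thm}\label{thm:sv}
Fix $0<\kappa<\kappa'<1$. In each of the following cases there is a three-source extractor with $m$ output bits, strong in $X_2X_3$, which has classical error at most $\eps$ when $X_1$ is a $\kappa$-SV source and $X_2,X_3$ have min-entropy rate $3/4$. There is also a state $\rho_{X_1C}\otimes\rho_{X_2}\otimes\rho_{X_3}$, in which $X_1$ is a $\kappa'$-SV source given $C$ and $X_2,X_3$ are uniform, on which its error $\delta$ is bounded as follows.
\begin{enumerate}
\item[(a)] For every $m\ge1$ and $0<\eps\le1/4$, with sources of length $2^{\mathrm{poly}(2^m/\eps)}$,
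\[
\delta\ge\tfrac1{10}\min\bigl\{1,\sqrt{2^m\eps}\bigr\}\qquad\text{and}\qquad\delta\ge0.99-\frac{6}{2^m\eps}\;.
\]
\item[(b)] For every fixed $\zeta>0$, all sufficiently small $\eps$ and all $1\le m\le\zeta^{-1}\log\frac1\eps$, with sources of length $O(\log\frac1\eps\log\log\frac1\eps)$ and an extractor computable in polynomial time,
\[
\delta\ge\tfrac1{10}\min\bigl\{1,\sqrt{2^m\eps^{1+\zeta}}\bigr\}\;.
\]
\end{enumerate}
The implicit constants and exponents may depend on $\kappa$, $\kappa'$ and $\zeta$.
\end{thm}

For instance, the extractor may work classically with $0.01$ bits of entropy per bit, and be attacked on a source with $0.99$ bits of entropy per bit. It is observed in~\cite{AFPS} that a classical error $2^{-cm}$ with $c>1$ gives a quantum error $O(2^{-(c-1)m/2})$. By part (b), for SV sources neither this exponent nor the threshold $c=1$ can be improved, even for efficient extractors with input length $O(m\log m)$.

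We do not settle the question of~\cite{AFPS} in its literal form, which combines general min-entropy sources with the surplus $\log(1/\eps)$. Theorem~\ref{thm:many} has the former and Theorem~\ref{thm:sv} has the latter. Any improvement of the bound in the literal setting must therefore use both features.

\subsection{Related work}

K\"onig and Terhal~\cite{KT} proved that one-bit seeded extractors are quantum-proof with a square-root loss. Berta, Fawzi and Scholz~\cite{BFS} obtained $O(\sqrt{2^m\eps})$ for $m$ bits. They also recorded a question of Ta-Shma, whether $O(m\sqrt\eps)$ holds once the entropy is increased suitably. Theorem~\ref{thm:sv} rules out the analogous statement for SV sources.

For several sources, the bound of~\cite{AFPS} improved on results of Kasher and Kempe~\cite{KK} and of Chung, Li and Wu~\cite{CLW}. Miller, Sandfuchs and Ferradini~\cite{MSF} gave another proof of it for strong two-source extractors, and showed that the extractor of Dodis et al.~\cite{DEOR} avoids the loss.

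In the other direction, Gavinsky et al.~\cite{GKKRW} found a seeded extractor for min-entropy sources which is broken by a small quantum memory. Its classical error is only polynomially small in $m$. Chakraborty, Banik and de Wolf~\cite{CBW} extended this construction to separate entangled from unentangled side information about two sources. We are not aware of an earlier example that attains $\sqrt{2^m\eps}$ for growing $m$, even in the exponent.

Several of our ingredients are borrowed. Hiding the basis in which data is encoded is the idea behind locking~\cite{DHLST}. The magic square is due to Mermin and Peres~\cite{Mermin,Peres}, and Beigi and Gohari~\cite{BG} have already shown that conditioning on a quantum system is richer than conditioning on a classical one. The counting in Lemma~\ref{lem:heavy} follows K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST}. Lemma~\ref{lem:qhash} applies the fourth moment method~\cite{Berger} to the fluctuations behind the classical bound on entropy loss~\cite{RT}.

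\subsection{Proof outline and techniques}

Both constructions compute an intermediate string $W$ and then hash it. The aim is to make one number $\lambda$ play two different roles.
\begin{enumerate}
\item Classically, $W$ has very high entropy except on an event of probability $O(\lambda)$. Hashing then gives error $O(\lambda)$ for every output length of interest.
\item For the quantum adversary, $W$ behaves like a uniform choice among $1/\lambda$ values. Hashing then gives error $\Omega(\min\{1,\sqrt{2^m\lambda}\})$. Both statements are made precise in Section~\ref{sec:hashing}.
\item In Section~\ref{sec:many} we obtain such a $W$ from the vertices of a regular simplex. They let a quantum adversary be uniformly uncertain among a fractional number of values.
\item In Section~\ref{sec:sv} the source contains a key and many partial fillings of magic squares. A seed colours the keys with $Q$ colours, and $W$ consists of the colour and of all the entries that keys of this colour have in common. A quantum adversary can read these entries once she is told the colour, so $\lambda=1/Q$. A classical source could make them predictable for three colours at once only by filling a magic square. This limits the probability of a predictable output to about $2/Q$.
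\end{enumerate}

\paragraph{Organisation of the paper.} Sections~\ref{sec:prel} and~\ref{sec:definitions} contain notation and definitions, and Section~\ref{sec:hashing} the hashing lemmas. Theorems~\ref{thm:many} and~\ref{thm:sv} are proven in Sections~\ref{sec:many} and~\ref{sec:sv}. Section~\ref{sec:open} lists open questions. The appendix recalls the proof of Theorem~\ref{thm:upper}.

\section{Preliminaries}\label{sec:prel}

All systems are finite dimensional, $\log$ is in base $2$, and $\|\cdot\|$ is the trace norm. We write a cq-state as $\rho_{XC}=\sum_x\proj{x}\otimes\rho_C(x)$, with subnormalised operators $\rho_C(x)$. For a prefix $u$, $\rho_C(u)$ is the sum of $\rho_C(x)$ over all $x$ that start with $u$. The normalised trace on $C$ is $\tau=\tr/\dim C$. The output length is always $m$, and
\[
M=2^m\;,\qquad \mu=1-\frac1M\in[\tfrac12,1)\;.
\]
Our lower bounds are expressed through the increasing function
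\[
\Gamma(u)=\frac12\sqrt{\frac{u}{3+4u}}\;,\qquad\text{which satisfies}\qquad\Gamma(cu)\ge\Gamma(c)\min\{1,\sqrt u\}\quad\text{for }c,u>0\;.
\]
We will use the values $\Gamma(0.97)>0.18$, $\Gamma(0.19)>0.11$ and $\Gamma(1/6)>0.1$.

A \emph{random hash function} is a random map $h$ to $\{0,1\}^m$ whose values are uniform and $4$-wise independent. On inputs of at most $r$ bits, with $r\ge m$, one can take the first $m$ bits of a random polynomial of degree at most $3$ over $\mathbb F_{2^r}$. It is specified by $4r$ random bits.

\section{Multi-source extractors with worst-case entropy}\label{sec:definitions}

\begin{definition}[Sources]\label{def:sources}
Let $\rho_{XC}$ be a cq-state.
\begin{enumerate}
\item $X$ is a \emph{$k$-source} given $C$ if $\rho_C(x)\le2^{-k}\rho_C$ for all $x$. An $n$-bit $\frac34n$-source is said to have min-entropy rate $3/4$.
\item $X$ is a \emph{$\kappa$-SV source} given $C$ if $\rho_C(u0)\le2^{-\kappa}\rho_C(u)$ and $\rho_C(u1)\le2^{-\kappa}\rho_C(u)$ for all proper prefixes $u$.
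\end{enumerate}
A \emph{promise} assigns one such condition to each of the sources $X_1,\dots,X_l$.
\end{definition}

For trivial $C$ these are the usual classical notions. Taking the trace against a POVM element shows that the operator inequalities are equivalent to the descriptions in Section~\ref{sec:intro}. A $k$-source given $C$ satisfies $H_{\min}(X|C)\ge k$, so our adversaries are also admissible under the entropy convention of~\cite{AFPS}.

\begin{definition}[Classical and quantum error]
Let $S\subseteq\{1,\dots,l\}$. The error of a function $\Ext$ on a state $\rho_{X_1\dotsm X_lC}$, strong in $X_S$, is
\[
\frac12\bigl\|\rho_{\Ext(X_1,\dots,X_l)X_SC}-\rho_{U_m}\otimes\rho_{X_SC}\bigr\|\;,
\]
where $U_m$ is uniform on $m$ bits. The extractor is weak if $S=\emptyset$. Given a promise, the \emph{classical error} is the supremum over independent sources that obey it, with trivial $C$. The \emph{quantum error} is the supremum over states that obey it given $C$ and lie in the Markov model, i.e., satisfy $I(X_i:(X_j)_{j\ne i}|C)=0$ for all $i$.
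\end{definition}

Classical side information in the Markov model does not increase the classical error, since one can condition on its value. All our attacks use product states $\bigotimes_i\rho_{X_iC_i}$, which lie in the Markov model.

\section{Hashing against classical and quantum adversaries}\label{sec:hashing}

We start with the leftover hash lemma~\cite{ILL}, in a form that allows for an exceptional event.

\begin{lemma}\label{lem:chash}
Let $W$ be a random variable and $\mathcal B$ an event with $\Pr[W=w,\ \mathrm{not}\ \mathcal B]\le\nu$ for all $w$. For an independent random hash function $h$,
\[
\E_h\,\tfrac12\|h(W)-U_m\|\le\mu\Pr[\mathcal B]+\tfrac12\sqrt{M\nu}\;.
\]
\end{lemma}

\begin{proof}
Every distribution is within distance $\mu$ of uniform, so the part of the distribution that comes from $\mathcal B$ contributes at most $\mu\Pr[\mathcal B]$. Let $p(w)\le\nu$ be the remaining part, and let $\xi_{w,z}=1[h(w)=z]-1/M$. By Cauchy--Schwarz and pairwise independence,
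\[
\E_h\sum_z\Bigl|\sum_wp(w)\xi_{w,z}\Bigr|\le\Bigl(M\sum_wp(w)^2\Bigr)^{1/2}\le\sqrt{M\nu}\;.\qedhere
\]
\end{proof}

The next definition describes a quantum adversary who is uniformly uncertain among $1/\lambda$ values. The parameter $p$ allows for noise.

\begin{definition}[Flat states]
Let $\rho_{WC}$ be a cq-state with $\rho_C=\id/d$, and put $E_w=d\rho_C(w)$. The state is \emph{$(\lambda,p)$-flat} if there are projectors $P_w$ such that
\[
\lambda\sum_wP_w=\id\qquad\text{and}\qquad p\lambda P_w\le E_w\le\lambda\id\quad\text{for all }w\;.
\]
\end{definition}

The tensor product of a $(\lambda,p)$-flat and a $(\lambda',p')$-flat state is $(\lambda\lambda',pp')$-flat.

\begin{lemma}\label{lem:qhash}
Let $\rho_{WC}$ be $(\lambda,p)$-flat, and let $\delta(h)=\frac12\|\rho_{h(W)C}-\rho_{U_m}\otimes\rho_C\|$.
\begin{enumerate}
\item Every function $h$ with $m$ output bits has $\delta(h)\ge p-1/(\lambda M)$.
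\item A random hash function has $\E_h\,\delta(h)\ge p^2\,\Gamma\bigl((M-1)\lambda\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, let $\Pi_z$ project onto the span of the ranges of all $P_w$ with $h(w)=z$. Consider the test $\sum_z\proj z\otimes\Pi_z$. It accepts the real state with probability at least $p\lambda\sum_w\tau(P_w)=p$. It accepts the ideal state with probability $\sum_z\tau(\Pi_z)/M\le\sum_w\tau(P_w)/M=1/(\lambda M)$.

For the second claim, write $\delta(h)=\frac12\sum_z\tau|A_z|$ with $A_z=\sum_w\xi_{w,z}E_w$ and $\xi_{w,z}$ as above. For fixed $z$ the $\xi_{w,z}$ are centred and $4$-wise independent. They have variance $v=\mu/M$ and fourth moment at most $v$. Define $\theta$ by $\sum_w\tau(E_w^2)=\theta\lambda$. Since $0\le A\le B$ implies $\tau(A^2)\le\tau(B^2)$, flatness gives $\theta\ge p^2$. It also gives $\sum_wE_w^2\le\lambda\id$. We have $\E\,\tau(A_z^2)=v\theta\lambda$. Using $\tau(ABAB)\le\tau(A^2B^2)$ for hermitian $A,B$, we also have
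\begin{align*}
\E\,\tau(A_z^4)&\le v\sum_w\tau(E_w^4)+v^2\sum_{w\ne w'}\Bigl(2\tau(E_w^2E_{w'}^2)+\tau(E_wE_{w'}E_wE_{w'})\Bigr)\\
&\le v\lambda^2\sum_w\tau(E_w^2)+3v^2\,\tau\Bigl(\bigl(\textstyle\sum_wE_w^2\bigr)^2\Bigr)\;\le\;v\theta\lambda^2(\lambda+3v)\;.
\end{align*}
H\"older's inequality now yields
\[
\E\,\tau|A_z|\ge\frac{(\E\,\tau(A_z^2))^{3/2}}{(\E\,\tau(A_z^4))^{1/2}}\ge\theta v\sqrt{\frac{\lambda}{\lambda+3v}}\;.
\]
Summing over $z$ and putting $u=(M-1)\lambda$, we get $\E\,\delta(h)\ge\frac\theta2\sqrt{u/(3+u/\mu^2)}\ge p^2\Gamma(u)$.
\end{proof}

The two sources in which our extractors are strong serve only to produce a seed.

\begin{lemma}\label{lem:seed}
Let $f(x,s)$ be a function with $s\in\{0,1\}^D$, and let $\delta(s)$ be the weak error of $f(\cdot,s)$ on $\rho_{XC}$. For $0<\xi<1$ let $n'=2D+4\lceil\log(1/\xi)\rceil$. There is a polynomial-time function $\mathrm{Seed}:\{0,1\}^{n'}\times\{0,1\}^{n'}\to\{0,1\}^D$, depending only on $D$ and $\xi$, with the following property. If $X',X''$ have min-entropy rate $3/4$ and are independent of each other and of $XC$, then the error of $f(X,\mathrm{Seed}(X',X''))$, strong in $X'X''$, is at least $\min_s\delta(s)$ and is within $\xi$ of $2^{-D}\sum_s\delta(s)$.
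\end{lemma}

\begin{proof}
Dodis et al.~\cite{DEOR} give a polynomial-time extractor from two independent $n'$-bit sources of min-entropies $k_1,k_2$ to $D$ bits, with error $2^{-(k_1+k_2+1-n'-D)/2}$ (see also~\cite[Section 6.1]{AFPS}). For $k_1=k_2=3n'/4$ this is at most $\xi$. The error in the lemma equals $\E\,\delta(\mathrm{Seed}(X',X''))$, and $0\le\delta\le1$.
\end{proof}

\section{Many sources of low entropy}\label{sec:many}

Let $J=2^n\ge4$ and $k=-\log(1-1/J)$. The following lemma describes the classical and quantum $k$-sources that we need.

\begin{lemma}\label{lem:simplex}
Let the sources take values in $\{0,1\}^n$.
\begin{enumerate}
\item Every classical $k$-source is a mixture of \emph{two-point sources}, which take one value with probability $1-1/J$ and another with probability $1/J$.
\item There is a $(1-1/J,1)$-flat state $\rho_{XC}$ in which $X$ is a $k$-source given $C$.
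\end{enumerate}
\end{lemma}

\begin{proof}
A vertex of the polytope of distributions bounded by $1-1/J$ has at most one coordinate strictly between $0$ and $1-1/J$. It is therefore a two-point source.

For the second claim, let $C$ be the orthogonal complement of the all-ones vector in $\mathbb C^J$, and let $\Pi$ project onto it. Put $E_x=\Pi\proj x\Pi$ and $\rho_C(x)=E_x/(J-1)$. Then $\sum_xE_x=\id_C$, and each $E_x$ is $1-1/J$ times a rank-one projector. This gives flatness, as well as $\rho_C(x)\le2^{-k}\rho_C$.
\end{proof}

Take $t$ such sources, let $W=(X_1,\dots,X_t)$, and put $\lambda=(1-1/J)^t$. The quantum adversary uses $t$ copies of the state in Lemma~\ref{lem:simplex}, so that $\rho_{WC}$ is $(\lambda,1)$-flat. By convexity, the classical error only has to be bounded on products of two-point sources.

\begin{proof}[Proof of Theorem~\ref{thm:many}(a)]
Let $J$ be the least power of two with $J\ge2500M/\eps^2$, and let $t$ be the least integer with $\mu\lambda\le0.98\eps$. Then $t\ge1$, $t=O(J\log\frac1\eps)$ and $\mu\lambda\ge0.97\eps$. The extractor outputs $h(W)$. The random hash function $h$ is obtained from two further sources by Lemma~\ref{lem:seed}, with $\xi=\eps/1000$.

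In a product of two-point sources, one string has probability $\lambda$ and every other string has probability at most $1/J$. By Lemma~\ref{lem:chash} the classical error is at most
\[
\mu\lambda+\tfrac12\sqrt{M/J}+\xi\le\eps\;.
\]
By Lemma~\ref{lem:qhash} the quantum error is at least $\Gamma(0.97M\eps)-\xi$. Since $\eps\le\min\{1,\sqrt{M\eps}\}$, this exceeds $\frac16\min\{1,\sqrt{M\eps}\}$.

Finally, once the last two sources are fixed, any extractor is a function of $W$. Its error is thus at least $1-1/(\lambda M)\ge1-2/(M\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}(b)]
Put $\Lambda=\log(1/\eps)\ge2$ and $\lambda_0=\eps/(3\Lambda)$. Then $\lambda_0(1+\ln(1/\lambda_0))<\eps$, because $1+\Lambda\ln2+\ln(3\Lambda)<3\Lambda$. Let $J\to\infty$ through powers of two, and let $t$ be the least integer with $\lambda\le\lambda_0$. Then $\lambda\to\lambda_0$ and $t/J\to\ln(1/\lambda_0)$. Let $h$ be a uniformly random function of $W$.

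Fix a product $p$ of two-point sources. The strings with at most one unlikely symbol have total probability $\lambda(1+t/(J-1))$. This is at most $\eps-\gamma$ for some fixed $\gamma>0$ and all large $J$. Every other string has probability at most $J^{-2}$. For $T\subseteq\{0,1\}^m$, Hoeffding's inequality shows that the sum of $p(w)(1[h(w)\in T]-|T|/M)$ over these other strings exceeds $\gamma$ with probability at most $e^{-2\gamma^2J^2}$. There are at most $2^MJ^{2t}=e^{O(J\log J)}$ pairs $(T,p)$. Hence $h$ has classical error at most $\eps$ with probability $1-o(1)$.

By Lemma~\ref{lem:qhash} its expected quantum error is at least
\[
\Gamma\bigl((M-1)\lambda_0\bigr)-o(1)\ge\Gamma(1/6)\min\bigl\{1,\sqrt{M\eps/\Lambda}\bigr\}-o(1)\;.
\]
Errors are at most $1$ and $\Gamma(1/6)>0.1$, so for large $J$ some $h$ satisfies both bounds.
\end{proof}

\section{Santha--Vazirani sources}\label{sec:sv}

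We define the function that computes $W$ in Section~\ref{sec:function} and analyse it on classical sources in Section~\ref{sec:classical}. The attack is given in Section~\ref{sec:attack}, and the parameters are chosen in Section~\ref{sec:parameters}.

\subsection{A function built from magic squares}\label{sec:function}

A \emph{line} of a $3\times3$ square is a row or a column. A \emph{filling} of a line assigns bits to its three cells, with even sum for a row and odd sum for a column. A filling is specified by its first two bits.

Let $B=2^b$ and $Q=2^q$ with $b,q\ge1$.
\begin{itemize}
\item A \emph{key} is a pair $\beta=(i,r)\in\{0,1\}^b\times\{0,1\}^q$. We call $i$ its \emph{index}.
\item A \emph{pattern} is a map $g$ from the keys to the six lines. There are $N=6^{BQ}$ patterns.
\item A \emph{record} $x$ consists of a key $\beta$ and, for each pattern $g$, a filling of the line $g(\beta)$. We write $x[g,e]$ for the bit in cell $e\in g(\beta)$. A record is a string of $b+q+2N$ bits.
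\item A \emph{colouring} $y$ assigns a string $y_i\in\{0,1\}^q$ to each index $i$. The colour of the key $(i,r)$, and of any record $x$ with that key, is $c_y(x)=r\oplus y_i$. The set $V_c(y)$ of keys of colour $c$ has exactly $B$ elements.
\end{itemize}
Say that a pair $(g,e)$ is \emph{common} to a set of keys if the cell $e$ lies on the line $g(\beta)$ for every key $\beta$ in the set. Define
\[
F(x,y)=\Bigl(c,\ \bigl(x[g,e]\bigr)_{(g,e)\text{ common to }V_c(y)}\Bigr)\;,\qquad c=c_y(x)\;.
\]
This is well defined, because the key of $x$ belongs to $V_c(y)$. Writing $0$ for the pairs which are not common makes $F(x,y)$ a string of $q+9N$ bits.

\subsection{Classical sources}\label{sec:classical}

The next lemma is the main step of the proof. It assumes entropy only in the index, and allows the rest of the record to depend on the index in any way.

\begin{lemma}\label{lem:heavy}
Let $K,L\ge1$, and let $X$ be a random record whose index takes each value with probability at most $1/K$. Call $(x,y)$ \emph{heavy} if $\Pr[F(X,y)=F(x,y)]>1/L$. For an independent uniform colouring $Y$,
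\[
\Pr[(X,Y)\text{ is heavy}]\le\frac2{Q-1}+\frac{3L^3}K\;.
\]
\end{lemma}

\begin{proof}
We may assume $K\ge2L$, since otherwise the bound exceeds $1$. For a record $x$ with key $(i,r)$ and a colour $c$, let $y^{x\to c}$ be the colouring obtained from $y$ by replacing $y_i$ with $r\oplus c$. It gives $x$ the colour $c$ and does not affect keys with other indices. Let
\[
H_y(x)=\{c\ne c_y(x):\ (x,y^{x\to c})\text{ is heavy}\}\;.
\]
Fix $x$. If $Y$ is uniform and $c$ is uniform among the colours other than $c_Y(x)$, then $Y^{x\to c}$ is again uniform. Therefore
\begin{equation}\label{eq:resample}
\Pr[(X,Y)\text{ is heavy}]=\frac{\E\,|H_Y(X)|}{Q-1}\le\frac2{Q-1}+\max_y\Pr\bigl[|H_y(X)|\ge3\bigr]\;.
\end{equation}

From now on $y$ is fixed, and colours refer to $y$. Write $x\rightsquigarrow x'$ if the two records have different indices and different colours, and
\[
F(x,y')=F(x',y')\qquad\text{for }y'=y^{x\to c_y(x')}\;.
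\]
Let $c\in H_y(x)$. The records $x'$ with $F(x',y^{x\to c})=F(x,y^{x\to c})$ have probability more than $1/L$. Those that share the index of $x$ have probability at most $1/K\le1/(2L)$. Each of the others has colour $c$ under $y^{x\to c}$, and hence under $y$. So, for a copy $X'$ of $X$,
\begin{equation}\label{eq:degree}
\Pr\bigl[c_y(X')=c\text{ and }x\rightsquigarrow X'\bigr]\ge\frac1{2L}\qquad\text{for every }c\in H_y(x)\;.
\end{equation}

We claim that there are no records $x_1,x_2,x_3$ with distinct keys and $x'_1,x'_2,x'_3$ with distinct colours $c_1,c_2,c_3$ such that $x_a\rightsquigarrow x'_j$ for all $a$ and $j$. Suppose there were. No $x_a$ has one of the colours $c_j$. Hence there is a pattern $g$ that maps all of $V_{c_j}(y)$ to row $j$, for each $j$, and maps the key of $x_a$ to column $a$, for each $a$.

Let $e_{ja}$ be the cell in row $j$ and column $a$. The set $V_{c_j}(y^{x_a\to c_j})$ consists of the key of $x_a$ and of keys from $V_{c_j}(y)$, so $(g,e_{ja})$ is common to it. Thus $x_a\rightsquigarrow x'_j$ implies
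\[
x_a[g,e_{ja}]=x'_j[g,e_{ja}]\;.
\]
Add these nine equations. The left side is the sum of three column fillings, which is odd. The right side is the sum of three row fillings, which is even. This contradiction proves the claim.

Now let $X'_1,X'_2,X'_3$ be independent copies of $X$. Consider the event that they have distinct colours and that $X\rightsquigarrow X'_j$ for all $j$. Conditioned on $X=x$ with $|H_y(x)|\ge3$, it has probability at least $3!/(2L)^3$ by Equation~\eqref{eq:degree}. Conditioned on $X'_1,X'_2,X'_3$, the claim confines $X$ to at most two keys, so it has probability at most $2/K$. Hence
\[
\Pr\bigl[|H_y(X)|\ge3\bigr]\le\frac2K\cdot\frac{(2L)^3}6\le\frac{3L^3}K\;.
\]
Inserting this into Equation~\eqref{eq:resample} finishes the proof.
\end{proof}

To obtain short sources we will apply $F$ in several rounds. Fix an odd integer $R$. A \emph{block} consists of $b+q$ key bits followed by $2N$ groups of $R$ bits. It is decoded to a record by taking the majority in each group. Given a source of $t$ blocks, with records $X^1,\dots,X^t$, and colourings $y=(y^1,\dots,y^t)$, put
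\begin{equation}\label{eq:W}
W=\bigl(F(X^1,y^1),\dots,F(X^t,y^t)\bigr)\;.
\end{equation}

\begin{lemma}\label{lem:rounds}
Let the source be a classical $\kappa$-SV source, let $\kappa b\ge\log K$, and suppose that $\eta=2/(Q-1)+3L^3/K\le1$. For a uniform $y$ and a random hash function $h$, the expected distance of $h(W)$ from uniform, given $y$ and $h$, is at most
\begin{enumerate}
\item $\mu\eta+\frac12\sqrt{M/L}$, if $t=1$;
\item $(2\eta^{1-\alpha})^t+\frac12\sqrt{M(2L^{-\alpha})^t}$, for every $t$ and every $0<\alpha<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioned on the earlier blocks, the index of $X^j$ takes each value with probability at most $2^{-\kappa b}\le1/K$. Call round $j$ heavy if $(X^j,y^j)$ is heavy with respect to this conditional distribution, and light otherwise. By Lemma~\ref{lem:heavy}, round $j$ is heavy with probability at most $\eta$, whatever the earlier blocks and colourings are. For $t=1$, apply Lemma~\ref{lem:chash} for each $y$, with $\mathcal B$ the event that the round is heavy.

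In general, let $\mathcal B$ be the event that fewer than $\alpha t$ rounds are light. A union bound over the set of heavy rounds gives $\Pr[\mathcal B]\le2^t\eta^{(1-\alpha)t}$. Now fix $y$ and a value $w=(w^1,\dots,w^t)$. Conditioned on the earlier blocks, the probability that round $j$ is light and outputs $w^j$ is at most $1/L$. A union bound over the set of light rounds gives $\Pr[W=w,\ \mathrm{not}\ \mathcal B\mid y]\le2^tL^{-\alpha t}$. Lemma~\ref{lem:chash} yields the second bound.
\end{proof}

\subsection{The quantum attack}\label{sec:attack}

We assign to the nine cells $e$ the two-qubit observables $O_e$ of the Mermin--Peres square,
\[
\begin{array}{ccc}
\id\otimes\sigma_z&\sigma_z\otimes\id&\sigma_z\otimes\sigma_z\\
\sigma_x\otimes\id&\id\otimes\sigma_x&\sigma_x\otimes\sigma_x\\
-\sigma_x\otimes\sigma_z&-\sigma_z\otimes\sigma_x&\sigma_y\otimes\sigma_y
\end{array}\;.
\]
The observables on a line commute. Their product is $\id$ for a row and $-\id$ for a column. Each filling $(f_e)$ of a line thus determines a joint eigenvector with eigenvalues $(-1)^{f_e}$, and the four fillings give an orthonormal basis.

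Let $C$ consist of two qubits for each pattern, so that $d=\dim C=4^N$. For a record $x$, let $\psi_x$ be the projector onto the product of the eigenvectors given by its $N$ fillings. For every key, the $d$ records with this key form an orthonormal basis of $C$.

The adversary prepares one block as follows. She chooses a uniform record $\hat x$, keeps $\psi_{\hat x}$, and outputs the key of $\hat x$. For each of the other $2N$ bits of $\hat x$ she outputs $R$ independent noisy copies, each of which is correct with probability $2^{-\kappa'}>1/2$. She prepares $t$ blocks independently in this way.

\begin{lemma}\label{lem:attack}
The resulting source is a $\kappa'$-SV source given the adversary's system. For every $y$, the string $W$ of Equation~\eqref{eq:W} and this system are in a $(Q^{-t},p)$-flat state, where $p$ is the probability that all $2Nt$ majorities are correct.
\end{lemma}

\begin{proof}
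Both statements are preserved under tensor products, so let $t=1$. For every prefix $u$ of the key we have $\rho_C(u)=2^{-|u|}\id/d$. Hence the key bits satisfy the SV condition. Each later bit takes either value with probability at most $2^{-\kappa'}$, given $\hat x$ and the earlier bits. Multiplying this inequality by $\psi_{\hat x}$ and averaging over $\hat x$ gives the SV condition for these bits.

Fix $y$, and let $w=(c,(w_{g,e}))$ be a value of $F(\cdot,y)$. Define
\[
P_w=\prod_{(g,e)\text{ common to }V_c(y)}\frac{\id+(-1)^{w_{g,e}}O_e^{(g)}}2\;,
\]
where $O_e^{(g)}$ acts on the qubits of the pattern $g$. For a fixed $g$ the common cells lie on one line, so the factors commute and $P_w$ is a projector. The essential point is that it does not depend on the key: for \emph{every} $\beta\in V_c(y)$,
\begin{equation}\label{eq:projector}
\sum_{x\text{ with key }\beta,\ F(x,y)=w}\psi_x=P_w\;.
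\end{equation}
The $P_w$ with a given colour therefore sum to $\id$, and $\sum_wP_w=Q\id$.

The decoded record is $x=\hat x\oplus\omega$. Here the error string $\omega$ is independent of $\hat x$, vanishes on the key, and is zero with probability $p$. Consequently
\[
E_w=d\rho_C(w)=\frac1{BQ}\sum_{\beta\in V_c(y)}\ \E_\omega\sum_{x\text{ with key }\beta,\ F(x,y)=w}\psi_{x\oplus\omega}\;.
\]
The inner sum is at most $\id$ for every $\omega$. By Equation~\eqref{eq:projector} it equals $P_w$ for $\omega=0$. Since $|V_c(y)|=B$, we obtain $pP_w/Q\le E_w\le\id/Q$.
\end{proof}

\subsection{Choosing the parameters}\label{sec:parameters}

The extractor splits $X_1$ into $t$ blocks and outputs $h(W)$, where $(y,h)$ is obtained from $X_2$ and $X_3$ by Lemma~\ref{lem:seed}. By Hoeffding's inequality and a union bound, we can take $R=O(\log(Nt))$ such that $p\ge0.99$. Lemmas~\ref{lem:qhash}, \ref{lem:seed} and~\ref{lem:attack} then show that the error of the attack satisfies
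\begin{equation}\label{eq:final}
\delta\ge0.98\,\Gamma\bigl((M-1)Q^{-t}\bigr)-\xi\qquad\text{and}\qquad\delta\ge0.99-Q^t/M\;.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sv}(a)]
Take
\[
t=1\;,\quad L=2500M/\eps^2\;,\quad K=300L^3/\eps\;,\quad b=\lceil\kappa^{-1}\log K\rceil\;,\quad\xi=\eps/1000\;.
\]
Let $Q$ be the least power of two, greater than $1$, with $2\mu/(Q-1)\le0.97\eps$. By Lemmas~\ref{lem:seed} and~\ref{lem:rounds}, the classical error is at most $0.97\eps+0.01\eps+0.01\eps+\xi\le\eps$.

Since $\mu/\eps\ge2$, we have $Q<2+4\mu/(0.97\eps)\le5.2\mu/\eps$. Thus $(M-1)/Q\ge0.19M\eps$ and $Q/M\le6/(M\eps)$. Both bounds on $\delta$ now follow from Equation~\eqref{eq:final} and $\Gamma(0.19)>0.11$. Finally, $BQ=\mathrm{poly}(M/\eps)$, which gives the stated source lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sv}(b)]
Put $\vartheta=1/(1+\zeta/2)$ and fix $0<\alpha<1-\vartheta$. We choose the following constants in turn:
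\begin{itemize}
\item a power of two $Q\ge4$ with $2(4/Q)^{1-\alpha}\le Q^{-\vartheta}$;
\item a number $L$ with $L^\alpha\ge8Q^{2+1/\zeta}$;
\item $K=3L^3Q$ and $b=\lceil\kappa^{-1}\log K\rceil$.
\end{itemize}
Then $\eta\le4/Q$ in Lemma~\ref{lem:rounds}. Let $t$ be the least integer with $Q^{-\vartheta t}\le\eps/2$, so that $t=O(\log\frac1\eps)$, and let $\xi=\eps^{1+\zeta}/1000$.

We have $(2\eta^{1-\alpha})^t\le\eps/2$. Since $Q^{-t}\le\eps$ and $M\le\eps^{-1/\zeta}$, we also have $M(2L^{-\alpha})^t\le\frac14M\eps^{2+1/\zeta}\le\eps^2/4$. The classical error is therefore at most $\eps/2+\eps/4+\xi\le\eps$.

By the minimality of $t$,
\[
Q^{-t}\ge Q^{-1}(\eps/2)^{1+\zeta/2}\ge2\eps^{1+\zeta}
\]
for all sufficiently small $\eps$. Hence $(M-1)Q^{-t}\ge M\eps^{1+\zeta}$, and Equation~\eqref{eq:final} gives the bound on $\delta$.

The numbers $B$, $Q$ and $N$ are constants. So $X_1$ has $O(t\log t)$ bits, $X_2$ and $X_3$ have $O(t)$ bits, and every step of the extractor takes polynomial time.
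\end{proof}

\begin{remark}
In part (a), the classical analysis uses only that the first $b$ bits of $X_1$ have min-entropy at least $\log K=O(m+\log\frac1\eps)$. In the attack these bits are uniform and independent of $C$, and $b$ can be increased at will. Hence the same lower bound holds, with an arbitrarily large surplus, when the promise on $X_1$ is a bound on the min-entropy of a prefix. This is so for both the worst-case entropy and the conditional min-entropy used in~\cite{AFPS}.
\end{remark}

\section{Conclusions and open questions}\label{sec:open}

We have shown that the loss $\eps\mapsto\sqrt{2^m\eps}$ is the true worst case, up to a constant, for many low-entropy sources without a surplus and for SV sources with any surplus. In these settings a better bound has to rely on properties of the specific extractor, as is done in~\cite{MSF}. Several questions remain.

\begin{enumerate}
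\item Is the bound tight for general min-entropy sources with a surplus of $\log(1/\eps)$ bits? The extractor of Section~\ref{sec:sv} does not answer this. A general source can fix the key and keep its entropy in fillings that are rarely read.
\item Can Theorem~\ref{thm:sv} be proven with two sources? Lemma~\ref{lem:heavy} needs an almost uniform colouring, which we obtain by combining $X_2$ and $X_3$.
\item Can the constant-factor tightness of Theorem~\ref{thm:sv}(a) be achieved with sources as short as those of Theorem~\ref{thm:sv}(b)?
\item Is the logarithmic factor in Theorem~\ref{thm:many}(b) necessary for weak extractors?
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

The argument is that of~\cite{AFPS}, written with the pretty good measurement as in~\cite{KT,MSF}. By~\cite{HJPW} and its extension to $l$ sources in~\cite[Appendix A]{AFPS}, a state in the Markov model has the form $\bigoplus_jp(j)\bigotimes_i\rho^j_{X_iC_i^j}$, where $\mathcal H_C=\bigoplus_j\bigotimes_i\mathcal H_{C_i^j}$. The inequalities of Definition~\ref{def:sources} restrict to each summand and then to each factor. The error is the average of the errors of the summands. It therefore suffices to consider a product state.

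Given $X_S$, the systems $C_i$ with $i\in S$ are independent of everything else, and can be discarded. Let $X$ denote the remaining sources. Let $\sigma(x)$ be the subnormalised states of their side information, and let $\sigma=\sum_x\sigma(x)$. We restrict to the support of $\sigma$. The operators $\sigma^{-1/2}\sigma(x')\sigma^{-1/2}$ form a product measurement, whose outcome we call $X'$.

Fix $x_S$ and put $D_z=\sum_{x:\Ext(x_S,x)=z}\sigma(x)-\sigma/M$. H\"older's inequality gives $\|D_z\|^2\le\tr[\sigma^{-1/2}D_z\sigma^{-1/2}D_z]$. By Cauchy--Schwarz,
\[
\Bigl(\sum_z\|D_z\|\Bigr)^2\le M\sum_z\tr\bigl[\sigma^{-1/2}D_z\sigma^{-1/2}D_z\bigr]=M\Bigl(\Pr\bigl[\Ext(x_S,X)=\Ext(x_S,X')\bigr]-\frac1M\Bigr)\;.
\]
Conditioned on $X'=x'$, all the sources are independent and obey the promise. The test which accepts the output $z$ if $z=\Ext(x_S,x')$ then has advantage at most $\eps$. So the last bracket, averaged over $x_S$, is at most $\eps$. By the concavity of the square root, the error $\frac12\E_{x_S}\sum_z\|D_z\|$ is at most $\frac12\sqrt{M\eps}$. \qed

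\end{document}
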